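\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bD}{\bm{D}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bO}{\bm{O}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bThe}{\bm{\Theta}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\oR}{\overline{R}}
\newcommand{\oom}{\overline{\omega}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\begin{document}

\begin{center}
\Large
{\bf The computational cost of high-dimensional inference\\ on covariance structures}
\end{center}
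\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In this paper, we determine the number of arithmetic operations needed to detect correlation between two $p$-dimensional vectors from $n\le p/2$ observations.
We allow every randomized test that decides from the signs of $p^{o(1)}$ polynomial statistics of degree $p^{o(1)}$, computed in any way.
We show that detecting an RV-coefficient $p^{-\beta}$ has the same cost exponent as multiplying a $p^{\beta}\times p$ matrix by a $p\times p^{\beta}$ matrix, that is, as forming one cross-data matrix.
For rotation-invariant tests this is the exponent of exact multiplication.
For general tests it is the exponent of multiplication with a fixed relative error.
Below this cost, the minimum power is asymptotically no larger than the size, even for Gaussian data with known marginals.
At this cost, a consistent test exists under a fourth moment condition alone, and it uses only a subsample.
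Hence no sketch, block statistic or randomized trace estimator saves more time than discarding observations does.
As an application, we show that the extended cross-data-matrix estimator, computed by fast multiplication, has the least cost exponent among invariant low-degree estimators of comparable accuracy.\\
\\
{\small \noindent\textbf{Keywords:} Arithmetic complexity; Correlation test; Cross-data matrix; Large $p$, small $n$; Matrix multiplication; RV-coefficient}
\end{abstract}

\section{Introduction}
Suppose that $\bx_j=(\bx_{1j}^T,\bx_{2j}^T)^T$, $j=1,...,n$, are independent copies of a random vector with two blocks $\bx_{ij}\in\R^p$, where $p$ is larger than $n$.
Neither the mean $\bm{\mu}$ nor the covariance matrix
$$
\bSig=\begin{pmatrix}\bSig_1&\bSig_*\\ \bSig_*^T&\bSig_2\end{pmatrix}\qquad(\bSig_1,\bSig_2\neq\bO)
$$
is known.
Let $\bX_i=(\bx_{i1},...,\bx_{in})^T$, $i=1,2$, be the $n\times p$ data matrices.
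Put $\Delta=\|\bSig_*\|_F^2$ and $\psi=\{\tr(\bSig_1^2)\tr(\bSig_2^2)\}^{1/2}$.
Then $\rho=\Delta/\psi$ is the RV-coefficient of Robert and Escoufier \cite{RE}.

In this paper, we ask how much computation is required to test
\begin{equation}
H_0:\rho=0\quad\mbox{vs.}\quad H_1:\rho\ge p^{-\beta}
\label{hyp}
\end{equation}
for a fixed $\beta\in(0,1)$.
Yata and Aoshima \cite{YA16} estimated $\Delta$ by the {\it extended cross-data-matrix (ECDM) methodology} of \cite{YA13}, a refinement of the cross-data-matrix methodology of \cite{YA10}.
They recommended it because it combines unbiasedness and small variance with a low cost, $O(n^2p)$.
Their test is consistent when $n\rho\to\infty$.
Ramdas et al.\ \cite{RISW} and Han and Shen \cite{HS} showed that this rate cannot be improved.
Whether the cost can be improved is a different question.
The statistic is a single number and is needed only up to its sampling error, so one may hope to avoid forming any large matrix product.

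Many cheaper statistics have been studied for related problems.
Ramdas et al.\ \cite{RRPSW} calculated the trade-off between time and power for block statistics in high dimensions.
Schrab et al.\ \cite{SKGG} did so for incomplete $U$-statistics.
See Choi et al.\ \cite{CPS} for recent subquadratic kernel tests.
These results concern particular families of statistics.
On the other hand, lower bounds such as those of Berthet and Rigollet \cite{BR} and Diakonikolas et al.\ \cite{DKLP} address the boundary of polynomial time, and do not distinguish $np$ from $n^2p$.
Baur and Strassen \cite{BS} gave a method for reducing matrix multiplication to the exact evaluation of a scalar function, and Musco et al.\ \cite{MNSUW} gave worst-case reductions for high-precision approximation of matrix norms.
Neither applies to a test, which may use any statistic, sees only random data, and may err with constant probability.
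We know of no earlier lower bound for (\ref{hyp}) that goes beyond the cost of reading the data.

We determine the cost exponent for tests based on low-degree polynomial statistics.
Let $p^{\omega_\beta+o(1)}$ be the cost of multiplying a $p^\beta\times p$ matrix by a $p\times p^\beta$ matrix.
Let $p^{\oom_\beta+o(1)}$ be the cost of doing so by a bilinear algorithm with a fixed relative mean squared error on Gaussian matrices.
Our main result, Theorems \ref{lower} and \ref{upper}, is that the least cost of testing (\ref{hyp}) is
$$
p^{\omega_\beta+o(1)}\ \mbox{ for rotation-invariant tests},\qquad
p^{\oom_\beta+o(1)}\ \mbox{ for general tests}.
$$
This holds for all $n$ between $p^{\beta+\varepsilon}$ and $p/2$, and it rests on no hardness conjecture.
Thus, up to a factor $p^{o(1)}$, observations beyond the $1/\rho$ that are statistically necessary save no time.

In Section 2, we state the assumptions and define the cost of a test.
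In Section 3, we introduce the effective sample size of a statistic and relate it to both power and cost.
In Section 4, we give the lower bound and a test procedure that attains it.
In Section 5, we apply the results to estimation and to other covariance hypotheses.
In Section 6, we compare the optimal cost with that of block statistics.
All proofs are in the Appendix.

\section{Assumptions}
In this section, we specify the distributions, the tests and the two exponents.
We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product of arrays, and we identify a multilinear form with its array of coefficients.
The operator norm is $\|\cdot\|_{\op}$, and $C$ denotes an absolute constant that may change from line to line.
Limits are taken as $p\to\infty$.
We use the following conditions where indicated:
\begin{description}
\item[(A-i)] $n\le p/2$;
\item[(A-ii)] $n\ge p^{\beta_0}$ for some fixed $\beta_0>\beta$;
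\item[(A-iii)] $E[\{u^T(\bx_j-\bm{\mu})\}^4]\le\kappa(u^T\bSig u)^2$ for all $u$, where $\kappa\ge3$ is fixed;
\item[(A-iv)] $\bx_j$ is Gaussian with $\bm{\mu}=\bm{0}$, $\bSig_1=\bSig_2=\bI_p$ and $\bSig_*=\bThe$, where $\|\bThe\|_{\op}\le1/2$.
\end{description}
Note that (A-iv) implies (A-iii), and that (A-iii) does not restrict the eigenvalues of $\bSig$.
We prove lower bounds under (A-iv) and upper bounds under (A-iii).
We write $E_{\bThe}$ for the expectation under (A-iv).
The alternatives in (A-iv) with RV-coefficient $\rho\le1/4$ form the set
$$
\cG(\rho)=\{\bThe:\ \|\bThe\|_{\op}\le1/2,\ \|\bThe\|^2=\rho p\}.
$$

The {\it cost} of a list of polynomials in $(\bX_1,\bX_2)$ is the least number of additions, subtractions and multiplications that computes them from the data and arbitrary real constants.
A {\it test of order $(d,L)$} has the form
$$
\varphi=\Psi\{I(f_1>0),...,I(f_L>0)\},
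$$
where $f_1,...,f_L$ are polynomials of degree at most $d$, $I(\cdot)$ is the indicator function, and $\Psi:\{0,1\}^L\to[0,1]$ is arbitrary.
Its cost is that of $f_1,...,f_L$.
We allow $(\Psi,f_1,...,f_L)$ to be drawn at random, independently of the data, with common bounds on the order and the cost.
A {\it polynomial test} is a sequence of such tests with $dL=p^{o(1)}$.
A polynomial is {\it invariant} if it is a polynomial in the entries of $\bX_1\bX_1^T$ and $\bX_2\bX_2^T$.
These are the polynomials unchanged by orthogonal transformations of each block.
A test is invariant if all its $f_l$ are.
\\[3mm]
{\bf Remark 1}.
The ECDM test of \cite{YA16} is invariant and has order $(8,2)$.
Tests based on block or incomplete versions of that statistic are also invariant polynomial tests, and so are their permutation versions with $p^{o(1)}$ permutations.
An invariant statistic need not be computed from the Gram matrices.
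For example, the randomized trace estimator $u^T\bX_1\bX_1^T\bX_2\bX_2^Tu$ costs $O(np)$.
Sketching or sampling the variables gives polynomial tests that are not invariant.
We make no claim about tests of arbitrary degree or with arbitrarily many comparisons.
\\[3mm]
\indent
The product of an $a\times b$ matrix $A$ and a $b\times c$ matrix $B$ corresponds to the trilinear form $M=M_{a,b,c}$ given by $M(A,B,Z)=\tr(ABZ)$.
Note that $\|M\|^2=abc$.
The rank of a trilinear form is the least number of products of three linear forms that sum to it; see B\"urgisser et al.\ \cite{BCS}.
Ranks are real unless we say otherwise.
Let
$$
R(a,b,c)=\rank(M),\qquad \oR(a,b,c)=\min\{\rank(S):\ \|S-M\|\le\|M\|/2\}.
$$
If $S$ is read as a bilinear map, then $\|S-M\|^2/\|M\|^2=E\|S(A,B)-AB\|^2/E\|AB\|^2$ for independent standard Gaussian $A$ and $B$.
For $x,y,z\ge0$, let
$$
\omega(x,y,z)=\lim_{N\to\infty}\log_NR(\lceil N^x\rceil,\lceil N^y\rceil,\lceil N^z\rceil),
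$$
and define $\oom(x,y,z)$ from $\oR$ in the same way.
Put $\omega_\beta=\omega(\beta,1,\beta)$ and $\oom_\beta=\oom(\beta,1,\beta)$.
Then $\omega_1$ is the usual exponent $\omega$ of matrix multiplication.

\begin{lem}\label{expo}
The limits exist.
Both $\omega_\beta$ and $\oom_\beta$ are strictly increasing and $2$-Lipschitz in $\beta\in[0,1]$, and $1+\beta\le\oom_\beta\le\omega_\beta\le1+2\beta$.
Replacing $1/2$ by another constant in $(0,1)$ in the definition of $\oR$ does not change $\oom$.
\end{lem}
\noindent
{\bf Remark 2}.
Following the bound $\omega\le9/4$ of OpenAI \cite{OAI}, Uznanski \cite{Uz} obtained $\omega(1,k,1)\le1+k+1/(4k)$ for $k\ge1$; see also Amanov et al.\ \cite{ABZ}.
In our notation,
\begin{equation}
\omega_\beta\le(1+\beta/2)^2.\label{num}
\end{equation}
We use (\ref{num}) only in Section 6.
We do not determine the numerical values of the two exponents, and we do not know whether they are equal.
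See Uffenheimer and Weinstein \cite{UW} for a related question on approximate multiplication.

\section{Effective sample size}
In this section, we attach a number to each polynomial statistic.
A small value forces low power, and a large value forces high cost.

\subsection{Definition}
Let $z=(\bX_1,\bX_2)$, and let $\nabla^kf(z)$ be the array of all $k$th order partial derivatives of $f$.
Let $\partial_{iju}$ be the derivative with respect to the $u$th coordinate of $\bx_{ij}$.
We define
$$
\cL=\sum_{u,v=1}^p\Big(\sum_{j=1}^n\partial_{1ju}\partial_{2jv}\Big)^2 .
$$
The {\it effective sample size} $n_*(f)$ of a polynomial $f$ is the least number $n_*\ge1$ such that
$$
|\cL f(z)|\le n_*\,p\,\|\nabla^4f(z)\|\quad\mbox{for all complex $z$}.
$$
Since $\cL f$ is a sum of $n^2p^2$ entries of $\nabla^4f$, Schwarz's inequality gives $n_*(f)\le n$.
Similarly, $n_*(f)\le m$ if $f$ involves only $m$ observations.

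\subsection{Effective sample size and power}
With $n$ observations, no test has uniformly nontrivial power when $n\rho\to0$.
The next result replaces $n$ by the effective sample size.

\begin{thm}\label{power}
Let $n\le p$ and $0<\rho\le1/4$.
Let $\varphi$ be a test of order $(d,L)$ all of whose polynomials have effective sample size at most $n_*$.
Then, it holds that
$$
\inf_{\bThe\in\cG(\rho)}E_{\bThe}(\varphi)\le E_{\bO}(\varphi)+C\{(dL)^4(n_*\rho)^{1/5}+p^{-2}\}.
$$
\end{thm}
\noindent
{\bf Remark 3}.
In the proof, $\bThe$ follows a Brownian motion, and $\cL$ gives the drift of the power function.
The test must first be smoothed.
Smoothing a polynomial threshold by the norms of its derivatives is an idea of Kane \cite{Kane}, developed by Kelley and Meka \cite{KM} and used for testing problems in \cite{DKLP}.
We use a version under which the bound on $\cL$ is preserved.

\subsection{Effective sample size and cost}
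Next, we show that a statistic with effective sample size $p^\beta$ is as expensive as a cross-data matrix of $p^\beta$ observations.
There is no restriction on the degree here.

\begin{thm}\label{cost}
Assume (A-i), and fix $\beta\in(0,1)$ and $\varepsilon>0$.
For all sufficiently large $p$, every polynomial $f$ with $n_*(f)\ge p^\beta$ satisfies the following:
\begin{description}
\item[(i)] the cost of $f$ is at least $p^{\oom_\beta-\varepsilon}$;
\item[(ii)] if $f$ is invariant, its cost is at least $p^{\omega_\beta}/(C\log p)$.
\end{description}
\end{thm}
\noindent
{\bf Remark 4}.
For (i), we start from a form whose correlation with $\tr(A_1A_2A_3A_4)$ may be polynomially small, and we extract an accurate matrix product of the right shape.
The closest earlier results are the theorem of Sch\"onhage \cite{Sch} on partial matrix multiplication and its weighted extension in Li \cite{Li}.
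They require the form to be supported on the monomials of the product, whereas our errors are arbitrary.
Alman and Zhang \cite{AZ} used forms correlated with matrix multiplication in the opposite direction, to design algorithms that find correlated pairs.
The last step for (ii) is a version of the compression property of matrix multiplication, which goes back to Strassen \cite{Str}.
See Landsberg and Micha{\l}ek \cite{LM} for the use of Borel fixed points in border rank problems.

\section{Cost of testing high-dimensional correlations}
In this section, we give matching lower and upper bounds for (\ref{hyp}).

\subsection{Lower bound for (\ref{hyp})}
By combining Theorems \ref{power} and \ref{cost}, we obtain the following result.

\begin{thm}\label{lower}
Assume (A-i), and fix $0<\varepsilon<\beta<1$.
Let $\varphi$ be a test of order $(d,L)$ with $dL\le p^{\varepsilon/100}$.
Suppose that its cost is at most $p^{\oom_\beta-\varepsilon}$, or that it is invariant and its cost is at most $p^{\omega_\beta-\varepsilon}$.
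Then, for all sufficiently large $p$,
$$
\inf_{\bThe\in\cG(p^{-\beta})}E_{\bThe}(\varphi)\le E_{\bO}(\varphi)+Cp^{-\varepsilon/100}.
$$
\end{thm}
The proof counts only multiplications of two quantities that both depend on the data.
Hence the result remains true if all linear operations, including dense random projections, are free.

\subsection{Test procedure for (\ref{hyp})}
Let $m\le n/4$.
To remove the mean, put $\by_j=(\by_{1j}^T,\by_{2j}^T)^T=(\bx_j-\bx_{j+2m})/\sqrt2$ for $j=1,...,2m$.
Let $\bY_i=(\by_{i1},...,\by_{im})^T$ and $\bY_i'=(\by_{i,m+1},...,\by_{i,2m})^T$.
As in \cite{YA10}, we form the cross-data matrices $\bD_i=\bY_i\bY_i'^T$, $i=1,2$.
Let
$$
T=\langle\bD_1,\bD_2\rangle/m^2,\qquad W_i=\langle\bD_i,\bD_i\rangle/m^2,\quad i=1,2.
$$
In the {\it exact version}, we take $m=\lceil p^\beta\log p\rceil$ and compute the $\bD_i$ by fast multiplication.
In the {\it approximate version}, we replace each of the six occurrences of a $\bD_i$ above by $\mathcal{A}(\bY_i,\bY_i'^T)$, using independent copies of the random map $\mathcal{A}$ in the next lemma.

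\begin{lem}\label{var}
Fix $\varepsilon>0$.
There are integers $m=O(p^{\beta+\varepsilon})$ with $m/p^\beta\to\infty$, numbers $\eta\to0$, and random bilinear maps $\mathcal{A}$ of cost $O(p^{\oom_\beta+\varepsilon})$, such that under (A-iii) the approximate version satisfies $E(T)=\Delta$ and
\begin{equation}
\Var(T/\psi)\le2\kappa\rho/m+\kappa^2/m^2+3\eta(\rho+\kappa/m)^2.\label{vb}
\end{equation}
Also, $W_i/\tr(\bSig_i^2)$ has mean one, and its variance obeys the same bound with $\rho=1$.
For the exact version, these statements hold with $\eta=0$.
\end{lem}
In either version, we test (\ref{hyp}) by
\begin{equation}
\mbox{rejecting }H_0\iff T>0\ \mbox{ and }\ 4T^2>p^{-2\beta}W_1W_2.\label{test}
\end{equation}
This is a test of order $(8,2)$.

\begin{thm}\label{upper}
Assume (A-ii), and fix $0<\varepsilon<\beta_0-\beta$.
Both versions of (\ref{test}) have size $o(1)$ and power $1-o(1)$ for (\ref{hyp}), uniformly under (A-iii).
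They use $O(p^{\beta+\varepsilon})$ observations.
The exact version is invariant and costs $O(p^{\omega_\beta+\varepsilon})$.
The approximate version costs $O(p^{\oom_\beta+\varepsilon})$.
\end{thm}
Thus, under (A-i) and (A-ii), the optimal cost exponent is $\omega_\beta$ for invariant polynomial tests and $\oom_\beta$ for all polynomial tests.
\\[3mm]
{\bf Remark 5}.
The ECDM statistics of $m$ observations involve only sums of Gram entries over products of cyclic intervals.
By cumulative sums, they are obtained from the two Gram matrices in $O(m^2)$ operations.
Hence the ECDM test on $m=\lceil p^\beta\log p\rceil$ observations also costs $p^{\omega_\beta+o(1)}$.
Under the assumptions of Theorem 4.1 in \cite{YA16}, it has a prescribed asymptotic size and power $1-o(1)$ for (\ref{hyp}).

\section{Applications}
In this section, we draw three consequences from Section 4.

\subsection{Estimation of $\Delta$ and $\tr(\bSig^2)$}
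Under (A-i) and (A-iv), the ECDM estimator of $\Delta$ has mean squared error $O(p^2/n^2)$ by Lemma 3.1 in \cite{YA16}.
We consider estimators of comparable accuracy, biased or not.

\begin{cor}\label{est}
Assume (A-i) and $n=p^{\nu+o(1)}$ with $\nu\in(0,1]$.
Let $\widehat\Delta$ be a possibly randomized polynomial of degree $p^{o(1)}$ such that $E_{\bThe}\{(\widehat\Delta-\Delta)^2\}\le p^{2+o(1)}/n^2$ uniformly under (A-iv).
Then, its cost is at least $p^{\oom_\nu-o(1)}$, and at least $p^{\omega_\nu-o(1)}$ if it is invariant.
The same holds for estimators of $\tr(\bSig^2)$.
\end{cor}
As in Remark 5, the ECDM estimator on the full sample costs $p^{\omega_\nu+o(1)}$.
It therefore has the least cost exponent among the invariant estimators in Corollary \ref{est}.

\subsection{Rate-optimal tests in nearly linear time}
One may ask whether the statistical limit can be approached at about the cost of reading the data.

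\begin{cor}\label{lin}
Assume (A-i) and $n=p^{\nu+o(1)}$ with $\nu\in(0,1]$.
The following are equivalent:
\begin{description}
\item[(a)] for all $\beta<\nu$ and $\varepsilon>0$, some invariant polynomial test of cost $O\{(np)^{1+\varepsilon}\}$ is consistent for (\ref{hyp}), uniformly under (A-iii);
\item[(b)] $\omega_\nu=1+\nu$.
\end{description}
Without invariance, the equivalence holds with $\oom_\nu$ in (b).
\end{cor}
In particular, when $n=\lfloor p/2\rfloor$, statement (a) is equivalent to $\omega=2$.

\subsection{Tests of other covariance structures}
The lower bounds carry over to the problems considered by Chen et al.\ \cite{CZZ} and Li and Chen \cite{LC}.

\begin{cor}\label{other}
Assume (A-i).
Consider a polynomial test of $\bSig=\bI_{2p}$ for centered Gaussian data.
Suppose that its power exceeds its size by a fixed positive amount whenever $\|\bSig-\bI_{2p}\|^2\ge2p^{1-\beta}$.
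Then, its cost is at least $p^{\oom_\beta-o(1)}$, and at least $p^{\omega_\beta-o(1)}$ if it is invariant.
The first bound also holds for two-sample tests of equality of covariance matrices at the same separation.
\end{cor}

\section{Example}
In this section, we compare the optimal cost with the usual way of saving time.
Let $\mathcal{E}$ be a set of $N\ge6$ pairs $j<k$, and consider the incomplete $U$-statistic
$$
f=\sum_{(j,k)\in\mathcal{E}}(\bx_{1j}^T\bx_{1k})(\bx_{2j}^T\bx_{2k}).
$$
Linear-time and block statistics are special cases.
Here $f$ is a sum of $Np^2$ distinct square-free monomials, so that $\cL f=2Np^2$ and $\|\nabla^4f\|^2=24Np^2$.
Hence $n_*(f)=(N/6)^{1/2}$.
By Theorem \ref{power}, a test that thresholds $f$ needs $N$ of order at least $p^{2\beta}$.
Evaluating the inner products one at a time then takes order $p^{1+2\beta}$ operations.
Table 1 compares this with the optimal cost.

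\begin{table}[h]
\centering
\caption{Cost exponents for (\ref{hyp}). Both $\omega_\beta$ and $\oom_\beta$ lie between the last two rows.}
\vspace{2mm}
\begin{tabular}{lcccc}
\hline
$\beta$&$1/4$&$1/2$&$3/4$&$\to1$\\
\hline
Block statistics, $1+2\beta$&1.5&2&2.5&3\\
Upper bound $(1+\beta/2)^2$&1.266&1.563&1.891&2.25\\
Lower bound $1+\beta$&1.25&1.5&1.75&2\\
\hline
\end{tabular}
\end{table}

Now take $n=\lfloor p/2\rfloor$ and a budget of $O(np)$ operations.
The linear-time statistic, with $N=O(n)$, cannot go beyond $\beta=1/2$.
By (\ref{num}), the test (\ref{test}) reaches every $\beta<2\sqrt2-2\approx0.828$, although it ignores almost all the observations.
By Theorem \ref{lower}, an invariant polynomial test reaching some $\beta>2\sqrt2-2$ within this budget would improve the bound (\ref{num}) for matrix multiplication.

\appendix
\section{Proofs}
Throughout, for $n\times p$ matrices $A_1,A_2,B_1,B_2$, let
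\begin{align*}
\Gamma(A_1,A_2,B_1,B_2)&=\tr(A_1A_2^TB_1B_2^T),\\
Q_z(A_1,A_2,B_1,B_2)&=\nabla^4f(z)[(A_1,O),(A_2,O),(O,B_1),(O,B_2)].
\end{align*}
Then $\cL f(z)=\langle Q_z,\Gamma\rangle$ and $\|Q_z\|\le\|\nabla^4f(z)\|$.
The four arguments of $\Gamma$ lie on a cycle whose edges are summation indices with ranges $p,n,p,n$.
Split the arguments into two nonempty groups, and regard $\Gamma$ as a matrix from one group to the other.
Every nonzero singular value of this matrix is the square root of the product of the ranges of the uncut edges.
At most two edges are uncut.
Hence, when $n\le p$,
\begin{equation}
\mbox{each such matrix has operator norm at most $p$.}\label{flat}
\end{equation}
We also use that a Haar orthogonal $t\times t$ matrix has uncorrelated, centered entries of variance $1/t$.

We first give the elementary properties of $\oR$.

\begin{lem}\label{Rbar}
(a) If a random form $S$ has $\rank(S)\le r$, $E(S)=M$ and $E\|S\|^2\le K\|M\|^2$, where $M=M_{a,b,c}$, then $\oR(a,b,c)\le4Kr$.\\
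(b) $\oR$ is symmetric and nondecreasing, and $3ab/4\le\oR(a,b,c)\le abc$.\\
(c) $\oR(aa',bb',cc')\le8\oR(a,b,c)\oR(a',b',c')$.\\
(d) $\oR(a,tb,c)\le\oR(ta,b,tc)$ for every positive integer $t$.
\end{lem}
\begin{proof}
(a) The average of $\lfloor4K\rfloor$ independent copies of $S$ has mean squared distance at most $(K-1)\|M\|^2/\lfloor4K\rfloor\le\|M\|^2/4$ from $M$.

(b) Symmetry follows from cyclicity of the trace and transposition.
Restrict the index of range $a$ to a random subset of size $a'$.
Each coefficient of $S-M$ survives with probability at most $a'/a$, and $\|M\|^2$ is multiplied by $a'/a$.
This gives monotonicity.
As a matrix from $A$ to $(B,Z)$, the form $M$ has $ab$ equal singular values, so the Eckart--Young theorem gives the lower bound.
The upper bound is clear.

(c) If $\|S-M\|\le\|M\|/2$, the angle between $S$ and $M$ is at most $\pi/6$.
Thus we can rescale $S$ so that
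\begin{equation}
\langle S,M\rangle=\|M\|^2,\qquad\|S\|^2\le(4/3)\|M\|^2.\label{norm}
\end{equation}
The Kronecker product of two such forms satisfies (\ref{norm}) with $16/9$ in place of $4/3$.
Substitute $(U_1AU_2^T,U_2BU_3^T,U_3ZU_1^T)$ into it, where the $U_i$ are independent Haar orthogonal matrices.
The rank and the norm do not change.
The mean is $M$, because $M$ spans the forms fixed by all such substitutions.
Now apply (a).

(d) Let $S$ attain $\oR(ta,b,tc)$.
Split an $a\times tb$ matrix $A$ into $a\times b$ blocks $A_1,...,A_t$, and stack them vertically to get $A^\sharp$.
Split a $tb\times c$ matrix $B$ into $b\times c$ blocks, and put $B^\sharp=(B_1,...,B_t)$.
For a Haar orthogonal $t\times t$ matrix $U$, substitute $((U^T\otimes I_a)A^\sharp,B^\sharp,U\otimes Z)$.
This turns $M_{ta,b,tc}$ into $M_{a,tb,c}$, whose squared norm is $t$ times smaller.
It turns $S-M_{ta,b,tc}$ into a form whose mean squared norm is also $t$ times smaller.
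\end{proof}

\begin{proof}[Proof of Lemma \ref{expo}]
By Lemma \ref{Rbar}, the function $t\mapsto\log\{8\oR(\lceil e^{tx}\rceil,\lceil e^{ty}\rceil,\lceil e^{tz}\rceil)\}$ is nondecreasing and subadditive.
By Fekete's lemma, its ratio to $t$ converges to the infimum of that ratio.
Thus $\oom$ exists and
\begin{equation}
\oom(\log_pa,\log_pb,\log_pc)\le\log_p\{8\oR(a,b,c)\}.\label{fek}
\end{equation}
The same argument applies to $R$.
Each $w\in\{\omega,\oom\}$ is symmetric, nondecreasing, positively homogeneous and subadditive, and $x+y\le w(x,y,z)\le x+y+z$.
It follows that
\begin{equation}
w(x,y,z)\ge w\Big(\frac{x+z}2,y,\frac{x+z}2\Big),\qquad|w(v)-w(v')|\le\|v-v'\|_1.\label{sym}
\end{equation}
The function $\beta\mapsto w(\beta,1,\beta)$ is convex, equals $1$ at zero, and is at least $1+\beta$.
Hence it is strictly increasing.
A form within any fixed relative distance less than one of $M$ satisfies (\ref{norm}), after rescaling, with another constant.
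The random substitution in (c) and the averaging in (a) then reach any fixed tolerance at a constant factor in rank.
\end{proof}

We record two more facts.
From Lemma \ref{Rbar}(d), we have
\begin{equation}
\oom(x,y+t,z)\le\oom(x+t,y,z+t)\quad\mbox{for $t\ge0$}.\label{shift}
\end{equation}
A form has {\it border rank} at most $r$ if it lies in the Zariski closure of the forms of complex rank at most $r$.
By the theorem of Bini \cite{Bini} (see \cite[Chapter 15]{BCS}), if $M_{a,b,c}$ has border rank at most $r$, then $R(a^k,b^k,c^k)\le r^kk^{O(1)}$ as $k\to\infty$.
In that case,
\begin{equation}
\omega(\log_pa,\log_pb,\log_pc)\le\log_pr.\label{bini}
\end{equation}

\begin{proof}[Proof of Theorem \ref{power}]
We use Lemma 1.6 of Kelley and Meka \cite{KM}: if $f$ has degree at most $d$ and $z$ is standard Gaussian, then with probability at least $1-\delta$,
$$
\|\nabla^kf(z)\|\le Cd^3\delta^{-1}\|\nabla^{k-1}f(z)\|\quad\mbox{for all $1\le k\le d$}.
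$$
First let $\varphi$ be nonrandom.
We may assume that no $f_l$ is identically zero.

{\it Step 1: smoothing.}
Let $\sigma>0$, and let $\xi$ have independent standard complex Gaussian entries.
For $f\in\{f_1,...,f_L\}$ and real $z$, put
$$
N(z)=E|f(z+\sigma\xi)|^2=\sum_{k=0}^d\frac{\sigma^{2k}}{k!}\|\nabla^kf(z)\|^2>0.
$$
The identity follows from Taylor's formula, since the monomials $\xi^\alpha$ are orthogonal with squared norms $\alpha!$.
Write $N_l$ for the function attached to $f_l$.
Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,-1/2]$ and to $1$ on $[1/2,\infty)$.
Extend $\Psi$ multilinearly to $[0,1]^L$, and let
$$
g=\Psi\{\chi(f_1/N_1^{1/2}),...,\chi(f_L/N_L^{1/2})\}.
$$
Under (A-iv), the covariance matrix of $z$ is at least $I/2$.
Thus $z=z'+z''/\sqrt2$ in distribution, where $z''$ is standard Gaussian and independent of $z'$.
Apply the quoted lemma given $z'$.
With probability at least $1-Cd^3\sigma$, we have $\|\nabla^kf\|\le\sigma^{-k}|f|$ for all $k$, and then $N\le ef^2\le4f^2$.
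Hence, under (A-iv),
\begin{equation}
E_{\bThe}|g-\varphi|\le CLd^3\sigma.\label{close}
\end{equation}

{\it Step 2: a bound for $\cL g$.}
Let $\lambda=d^{1/2}/\sigma$.
The identity for $N$, applied to the derivatives of $f$, gives
$$
\|\nabla^jf(z)\|^2\le E\|\nabla^jf(z+\sigma\xi)\|^2=\sum_{k\ge0}\frac{\sigma^{2k}}{k!}\|\nabla^{j+k}f(z)\|^2\le\lambda^{2j}N(z).
$$
By Leibniz's rule and Schwarz's inequality, $\|\nabla^jN\|\le(2\lambda)^jN$.
Leibniz's rule writes $\nabla^4N$ as the expectation of a sum of $16$ terms.
In two of them, all derivatives fall on one factor.
We bound their inner products with $\Gamma$ by the definition of $n_*(f)$ at $z+\sigma\xi$.
The other terms are tensor products across a splitting of the four arguments, so (\ref{flat}) applies.
Since $n_*\ge1$, we obtain
\begin{equation}
|\cL f|\le n_*p\lambda^4N^{1/2},\qquad|\cL N|\le16n_*p\lambda^4N.\label{LN}
\end{equation}

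Fix a real $z$.
Multiplying $f_l$ by a positive constant does not change $g$, so we may assume $N_l(z)=1$, and hence $|f_l(z)|\le1$, for all $l$.
Regard $g$ as a function of the $2L$ inner functions $f_l,N_l$.
At this point, its partial derivatives of order at most four are bounded by $C$.
The chain rule writes $\nabla^4g$ as a sum of at most $CL^4$ terms, indexed by a partition of the four arguments and an inner function for each block.
We use (\ref{LN}) for the partition with one block and (\ref{flat}) for the others.
This gives
\begin{equation}
\sup_z|\cL g(z)|\le CL^4d^2\sigma^{-4}n_*p.\label{Lg}
\end{equation}
The same expansion shows that all derivatives of $g$ up to order four are bounded.

{\it Step 3: diffusion of the parameter.}
Let $\Phi(\bThe)=E_{\bThe}(g)$, which is smooth on $\|\bThe\|_{\op}<1$.
The derivative of the Gaussian density of $z$ with respect to the $(u,v)$ entry of $\bThe$ equals $\sum_j\partial_{1ju}\partial_{2jv}$ applied to that density; see Price \cite{Pr}.
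After integration by parts, the Laplacian of $\Phi$ is $E_{\bThe}(\cL g)$.

Let $\bThe_t$ be a standard Brownian motion in $\R^{p\times p}$ started at $\bO$.
Let $\tau$ be the first time at which $\|\bThe_t\|^2=\rho p$ or $\|\bThe_t\|_{\op}=1/2$.
Since $\|\bThe_t\|^2-p^2t$ is a martingale, $E(\tau)\le\rho/p$.
Dynkin's formula gives $|E\Phi(\bThe_\tau)-\Phi(\bO)|\le E(\tau)\sup|\cL g|/2$.
From (\ref{close}) and (\ref{Lg}) with $\sigma=(n_*\rho)^{1/5}$, we get
\begin{equation}
E\{E_{\bThe_\tau}(\varphi)\}\le E_{\bO}(\varphi)+C(dL)^4(n_*\rho)^{1/5}.\label{bayes}
\end{equation}
The law of $\bThe_\tau$ does not depend on $\varphi$.
Thus (\ref{bayes}) extends to randomized tests by averaging.

Finally, put $t_0=2\rho/p$.
By Chebyshev's inequality, Doob's inequality and the standard bound $E\|\bThe_t\|_{\op}\le2(pt)^{1/2}$,
$$
P\{\bThe_\tau\notin\cG(\rho)\}\le P(\|\bThe_{t_0}\|^2<\rho p)+P\Big(\sup_{t\le t_0}\|\bThe_t\|_{\op}\ge\frac12\Big)\le\frac8{p^2}+6\rho^{1/2}.
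$$
The infimum in the theorem is at most the left side of (\ref{bayes}) plus this probability.
Since $\rho^{1/2}\le(n_*\rho)^{1/5}$, the result follows.
\end{proof}

We need one more lemma for Theorem \ref{cost}.
It is a standard kind of bound in algebraic complexity; compare \cite{BS,BCS}.

\begin{lem}\label{der}
Suppose that $f$ is computed with at most $s$ multiplications of two nonconstant quantities.
For every complex point $z$ and direction $D$, the forms $\nabla^3f(z)$ and $\nabla^4f(z)[\cdot,\cdot,\cdot,D]$ have complex ranks at most $6s$ and $18s$, respectively.
\end{lem}
\begin{proof}
Let $a_k$ and $b_k$ be the gradients at $z$ of the two factors in the $k$th multiplication, and let $\odot$ be the symmetric tensor product.
By induction and Leibniz's rule, the second derivative at $z$ of every intermediate result lies in the span of the $a_k\odot b_k$, and its third derivative has the form $\sum_ka_k\odot b_k\odot v_k$ for some vectors $v_k$.
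Each summand has rank at most six.
The derivative of $f$ in the direction $D$ is computed with at most $3s$ such multiplications, which gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cost}(i)]
Let $s$ be the cost of $f$, and put $r=72s$.
Let $\cQ$ be the set of real quadrilinear forms $Q(A_1,...,A_4)$ such that fixing any one argument leaves a form of rank at most $r$.
Here $A_k\in\R^{n_k\times n_{k+1}}$, subscripts are taken modulo four, and all formats with $1\le n_k\le p$ are allowed.
The set $\cQ$ is closed under cyclic shifts and under linear substitutions in each argument.
Write
$$
Q(A_1,...,A_4)=\sum_{i,j}Q[i,j]\prod_{k=1}^4A_k[i_k,j_{k+1}],\qquad1\le i_k,j_k\le n_k.
$$
This identifies $Q$ with a square matrix acting on $\R^{n_1}\otimes\cdots\otimes\R^{n_4}$, and $\tr(A_1A_2A_3A_4)$ with the identity matrix.
Let $F(Q)=\tr(Q)^2/\|Q\|^2$, with $F(0)=0$.
Then $F(Q)\le n_1n_2n_3n_4$.

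After transposing its second and fourth arguments, $Q_z$ has format $(n,p,n,p)$ and trace $\cL f(z)$.
Multiply it by a complex number of modulus one to make the trace real, and take the real part.
This does not increase the norm.
It multiplies ranks by at most four, so the result is in $\cQ$ by Lemma \ref{der}.
Hence $n_*(f)\ge p^\beta$ implies
\begin{equation}
\sup_{Q\in\cQ}F(Q)\ge p^{2+2\beta}.\label{start}
\end{equation}

{\it Step 1: random compression.}
For $J\subset\{1,2,3,4\}$, let $Q_J$ be the partial trace of $Q$ over the factors outside $J$.
In particular, $Q_\emptyset=\tr(Q)$.
By Schwarz's inequality,
\begin{equation}
\|Q_J\|^2\le n_k\|Q_{J\cup\{k\}}\|^2.\label{pt}
\end{equation}
Let $G=G_1\otimes\cdots\otimes G_4$, where $G_k$ is $m_k\times n_k$.
Then $GQG^T$ is obtained from $Q$ by the substitutions $A_k\mapsto G_k^TA_kG_{k+1}$.
If $G_k$ is standard Gaussian, then for every $n_k\times n_k$ matrix $Y$ we have $E(G_kYG_k^T)=\tr(Y)I$ and
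\begin{align}
E\|G_kYG_k^T\|^2&=m_k\{\tr(Y)^2+\tr(Y^2)+m_k\|Y\|^2\}\notag\\
&\le m_k\{\tr(Y)^2+2m_k\|Y\|^2\}.\label{one}
\end{align}
Inequalities between positive semidefinite quadratic forms are preserved by tensor products.
Thus, if all the $G_k$ are independent and standard Gaussian, then $E(GQG^T)=\tr(Q)I$ and
\begin{equation}
E\|GQG^T\|^2\le m_1m_2m_3m_4\sum_J2^{|J|}m_J\|Q_J\|^2,\qquad m_J=\prod_{k\in J}m_k.\label{four}
\end{equation}

{\it Step 2: an extremal form.}
Fix $0<\delta<\beta/3$ and an integer $t$ with $t^\delta>96$.
Choose $Q\in\cQ$ for which $F(Q)/(n_1n_2n_3n_4)^\delta$ is at least half of its supremum over $\cQ$.
After a cyclic shift, we may assume that $n_2=\max_kn_k$.

Rearrange $Q_{\{2,3\}}$ into an operator $W$ on $\R^{n_2\times n_3}$ by
$$
W[(i_2,j_3),(j_2,i_3)]=Q_{\{2,3\}}[(i_2,i_3),(j_2,j_3)].
$$
Then $\tr(W)=\tr(Q)$ and $\|W\|=\|Q_{\{2,3\}}\|$.
For an operator $U$ on $\R^{n_2\times n_3}$, let $U\cdot Q$ be the result of applying $U$ to the index pair $(i_2,j_3)$ of $Q$.
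This is a linear substitution in $A_2$, and it changes $W$ into $UW$.
By the polar decomposition, some orthogonal $U$ makes $UW$ symmetric and positive semidefinite.
It preserves $\|Q\|$ and does not decrease $|\tr(Q)|$.
Hence, after rescaling, we may assume that $W\ge O$ and $\tr(W)=1$.
Write $F=F(Q)=\|Q\|^{-2}$.
By (\ref{start}), $F\ge p^{2+2\beta-4\delta}/2$.
By the choice of $Q$ and $t$,
\begin{equation}
\mbox{no $Q'\in\cQ$ has both }F(Q')\ge F/48\mbox{ and }\prod_kn_k'\le t^{-1}\prod_kn_k.\label{ext}
\end{equation}

{\it Step 3: the spectrum of $W$ is nearly flat.}
Let $P$ be the spectral projection of $W$ for the eigenvalues larger than $t^3/(n_2n_3)$.
Its rank $h$ is at most $n_2n_3/t^3$.
We claim that $\tr(PW)\le1/2$.

Suppose not.
Then $P\cdot Q$ has trace larger than $1/2$ and squared norm at most $1/F$.
Let $E_1,...,E_h\in\R^{n_2\times n_3}$ be an orthonormal basis of the range of $P$.
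Put $H=\sum_lE_lE_l^T$ and $q=\lfloor n_3/t\rfloor$.
Let $V\subset\R^{n_2}$ be spanned by the eigenvectors of $H$ with eigenvalues larger than $q$.
If $q\ge1$, then $\dim V\le\tr(H)/q\le2th/n_3$.
If $q=0$, then $n_3<t$ and $\dim V=\rank(H)\le hn_3$.
In both cases, $\dim V\le n_2/t$.

Let the rows of $G_+$ and $G_-$ be orthonormal bases of $V$ and $V^\perp$.
Compress the second factor of $P\cdot Q$ by $G_\pm$, and call the results $Q^\pm$.
Then $\|Q^\pm\|^2\le1/F$ and $\tr(Q^+)+\tr(Q^-)>1/2$.
If $\tr(Q^+)\ge1/4$, then $Q^+$ contradicts (\ref{ext}).
Hence $\tr(Q^-)>1/4$.
Expanding $P\cdot Q$ in the basis $E_l$, we can write
$$
Q^-[i,j]=\sum_{l=1}^h(G_-E_l)[i_2,j_3]\,Y_l,\qquad\sum_{l=1}^h\|Y_l\|^2\le1/F,
$$
where each $Y_l$ is an array in the remaining six indices.
The matrix $(G_-E_1,...,G_-E_h)$ has squared operator norm $\|G_-HG_-^T\|_{\op}\le q$.
Since $Q^-\ne0$, this forces $q\ge1$.
The partial trace of $Q^-$ over the third factor is obtained by applying this matrix to the index pair $(l,i_3)$ of $(Y_l)$.
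Therefore
$$
\|Q^-_{\{1,2,4\}}\|^2\le q/F.
$$
Now compress only the third factor of $Q^-$, by a $q\times n_3$ standard Gaussian matrix, and call the result $Q'$.
Then $E\{\tr(Q')\}>q/4$, and (\ref{one}) gives
$$
E\|Q'\|^2\le q\{\|Q^-_{\{1,2,4\}}\|^2+2q\|Q^-\|^2\}\le3q^2/F.
$$
Thus $E\{\tr(Q')^2\}>(F/48)E\|Q'\|^2$, and some realization has $F(Q')>F/48$.
Since $q\le n_3/t$, this contradicts (\ref{ext}).
The claim is proved.

Let $Q^\circ=\{(I-P)\cdot Q\}/\tr\{(I-P)W\}$.
By the claim and the definition of $P$,
\begin{equation}
\tr(Q^\circ)=1,\qquad\|Q^\circ\|^2\le4/F,\qquad n_2n_3\|Q^\circ_{\{2,3\}}\|^2\le2t^3.\label{good}
\end{equation}

{\it Step 4: extraction of a matrix product.}
Put $v=F/n_2^2$ and $m=\lceil v/n_3\rceil$.
We have $v\ge1$ for large $p$.
Also $m\le n_2$, because $v/n_3\le n_1n_4/n_2\le n_2$.
Let $\widetilde Q$ be the Gaussian compression of $Q^\circ$ to the format $(m_1,...,m_4)=(m,n_2,n_3,m)$.
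By (\ref{pt}), adding $2$ or $3$ to $J$ does not decrease $m_J\|Q_J^\circ\|^2$.
For $J=\{2,3\}$, this quantity is at most $2t^3$.
For the three larger sets, it is at most $4mn_2^2n_3/F=4mn_3/v$, by (\ref{pt}), (\ref{good}) and $m,n_1,n_4\le n_2$.
Since $mn_3\ge v$, (\ref{four}) gives
$$
E(\widetilde Q)=I,\qquad E\|\widetilde Q\|^2\le K\,m^2n_2n_3,\qquad K=Ct^3mn_3/v.
$$
Let $U$ be an independent Haar orthogonal $m\times m$ matrix, and put
$$
S(A_1,A_2,A_3)=\widetilde Q(U^TA_1,A_2,A_3,U).
$$
Then $\rank(S)\le r$, $E(S)=M_{m,n_2,n_3}$ and $E\|S\|^2=E\|\widetilde Q\|^2/m\le Kmn_2n_3$.
By Lemma \ref{Rbar}(a),
$$
\oR(m,n_2,n_3)\le Ct^3r\,mn_3/v.
$$
If $v\ge n_3$, then $mn_3/v\le2$.
If $v<n_3$, then $m=1$ and the left side is at least $3n_2n_3/4$.
In that case $\oR(1,n_2,\lceil v\rceil)\le2n_2v\le Ct^3r$.
Thus, in both cases, there are integers $a$ and $c$ such that
$$
acn_2^2\ge F\quad\mbox{and}\quad\oR(a,n_2,c)\le Ct^3r.
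$$
Let $y=\log_pn_2\le1$ and $x=\log_p(ac)/2$.
For large $p$, we have $x\ge(\beta-3\delta)+(1-y)$.
From (\ref{fek}), (\ref{sym}) and (\ref{shift}),
$$
\log_p(Ct^3r)\ge\oom(x,y,x)\ge\oom(\beta-3\delta,1,\beta-3\delta)\ge\oom_\beta-6\delta.
$$
Since $t$ depends only on $\delta$, taking $\delta<\varepsilon/6$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cost}(ii)]
Let $s$ be the cost of $f$.
Write $f=h\circ\gamma$, where $\gamma(z)=(\bX_1\bX_1^T,\bX_2\bX_2^T)$ and $h$ is a polynomial on the space $\mathcal{S}$ of pairs of complex symmetric $n\times n$ matrices.
Let $k$ be the maximal rank of $\nabla^2h$.
Call $z$ regular if $\bX_1$ and $\bX_2$ have rank $n$ and $\nabla^2h$ has rank $k$ at $\gamma(z)$.
The derivative $\gamma'$ maps onto $\mathcal{S}$ wherever $\bX_1$ and $\bX_2$ have rank $n$.
Hence the regular points form a nonempty Zariski open set, which is dense.
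Fix a regular $z$.

{\it Step 1: $k\ge p^{2\beta}/9$.}
Let $\mathcal{K}$ be the kernel of $\nabla^2h$ at $\gamma(z)$.
We first verify a classical property of Hessians of constant rank (compare \cite{HN}):
\begin{equation}
\nabla^3h[\cdot,u,v]=0,\qquad\nabla^4h[\cdot,u,v,w]=0\qquad\mbox{for $u,v,w\in\mathcal{K}$}.\label{ker}
\end{equation}
The rank is constant near $\gamma(z)$, so $u,v,w$ extend to holomorphic fields of kernel vectors.
Differentiating $\nabla^2h[u,v]=0$ gives the first identity throughout a neighborhood.
Next, differentiate $\nabla^3h[u,v,w]=0$.
The terms in which a field is differentiated vanish by the first identity, and the second identity follows.

Let $\Pi_1$ be the orthogonal projection onto $\{A:\gamma'(A,O)\in\mathcal{K}\}$, and let $\Pi_2$ be that onto $\{B:\gamma'(O,B)\in\mathcal{K}\}$.
Both subspaces have codimension at most $k$.
Put $\Pi=\Pi_1\otimes\Pi_1\otimes\Pi_2\otimes\Pi_2$.
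The map $\gamma$ is quadratic and has no term involving both blocks.
Hence, for arguments in these subspaces, the chain rule and (\ref{ker}) leave only one term:
$$
Q_z(A_1,A_2,B_1,B_2)=\nabla^2h[(A_1A_2^T+A_2A_1^T,O),(O,B_1B_2^T+B_2B_1^T)].
$$
Thus $Q_z\circ\Pi$ has rank at most $k$ as a matrix from $(A_1,A_2)$ to $(B_1,B_2)$.
Its nuclear norm is at most $k^{1/2}\|Q_z\|$, so $|\langle Q_z\circ\Pi,\Gamma\rangle|\le pk^{1/2}\|Q_z\|$ by (\ref{flat}).
The projection $I-\Pi$ is at most the sum of the four complementary projections, each acting on one argument.
By (\ref{flat}) again, $\|(I-\Pi)\Gamma\|^2\le4kp^2$.
Together, these bounds give
$$
|\cL f(z)|\le3pk^{1/2}\|\nabla^4f(z)\|.
$$
By continuity, this holds for all $z$.
Since $n_*(f)\ge p^\beta>1$, we get $k\ge p^{2\beta}/9$.

{\it Step 2: an exact part of a matrix product.}
The linear map $\nabla^2h$ at $\gamma(z)$ has rank $\ell\ge k/2$ on one of the two summands of $\mathcal{S}$, say the first.
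We may take $z$ real.
Let $N$ be a $(p-n)\times p$ matrix with orthonormal rows and $N\bX_1^T=O$.
Then $\gamma'(AN,O)=0$ for every $n\times(p-n)$ matrix $A$.
By the chain rule, for every direction $D$,
$$
\nabla^3f(z)[(A_1N,O),(A_2N,O),D]=\nabla^2h[(A_1A_2^T+A_2A_1^T,O),\gamma'(D)].
$$
The right side is $\tr(A_1A_2^TZ)$ for a symmetric matrix $Z$ depending linearly on $D$.
Since $\gamma'$ is onto, $Z$ ranges over a space $\mathcal{Z}$ of dimension $\ell$.
By Lemma \ref{der}, the form $M_{n,p-n,n}$ with its third argument restricted to $\mathcal{Z}$ has complex rank at most $6s$.

{\it Step 3: degeneration to a full product.}
Consider all $\ell$-dimensional spaces $\mathcal{Z}\subset\mathbb{C}^{n\times n}$ for which this restriction has border rank at most $6s$.
They form a nonempty closed subset of the Grassmannian, stable under $Z\mapsto UZV^T$ for invertible $U$ and $V$.
Borel's theorem states that a connected solvable algebraic group acting on a nonempty projective variety has a fixed point \cite[Theorem 10.4]{Bo}.
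Hence one such $\mathcal{Z}$ is stable under all invertible upper triangular $U$ and $V$.
Stability under diagonal matrices shows that $\mathcal{Z}$ is spanned by matrix units.
Stability under triangular matrices shows that their positions form a Young diagram, with row lengths $\ell_1\ge\cdots\ge\ell_n$.
Since $\ell=\sum_j\ell_j\le(1+\log n)\max_j(j\ell_j)$, the diagram contains a $c\times a$ rectangle with
$$
ac\ge\frac{p^{2\beta}}{18(1+\log n)}.
$$
Restricting $Z$ to this rectangle shows that $M_{a,p-n,c}$ has border rank at most $6s$.
From (\ref{bini}), (\ref{sym}) and $p-n\ge p/2$, we conclude that $6s\ge p^{\omega_\beta}/\{36(1+\log n)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $w$ stand for $\oom$ in the general case and for $\omega$ in the invariant case.
Put $\beta'=\beta-\varepsilon/4$, so that $w_{\beta'}\ge w_\beta-\varepsilon/2$ by Lemma \ref{expo}.
By Theorem \ref{cost}, for large $p$, a polynomial of the relevant kind with $n_*(f)\ge p^{\beta'}$ costs at least $p^{w_\beta-3\varepsilon/4}$.
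Thus every polynomial of $\varphi$ has $n_*(f_l)<p^{\beta'}$.
Theorem \ref{power} then bounds the excess of the minimum power over the size by $C(p^{4\varepsilon/100-\varepsilon/20}+p^{-2})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{var}]
{\it Step 1: the exact version.}
The $\by_j$ have mean zero and covariance matrix $\bSig$, and they satisfy (A-iii) because $(\kappa+3)/2\le\kappa$.
By (A-iii) and Minkowski's inequality in an eigenbasis of $\bSig_i$,
$$
E\{(\by_{i1}^T\by_{i2})^4\}\le\kappa E\{(\by_{i2}^T\bSig_i\by_{i2})^2\}\le\kappa^2\tr(\bSig_i^2)^2.
$$
Let $v_j=\by_{1j}\otimes\by_{2j}$, with mean $\theta$ and covariance matrix $\Lambda$.
Then $\|\theta\|^2=\Delta$ and
$$
\|\Lambda\|^2\le\|E(v_1v_1^T)\|^2=E\{(v_1^Tv_2)^2\}\le\kappa^2\psi^2.
$$
Now $T$ is the inner product of two independent averages of $m$ of the $v_j$.
Hence $E(T)=\Delta$ and $\Var(T)=2\theta^T\Lambda\theta/m+\|\Lambda\|^2/m^2$.
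This gives (\ref{vb}) with $\eta=0$.

{\it Step 2: construction of $\mathcal{A}$.}
Take a large fixed power of two $q$, and a power of two $a\in[2q^\beta,4q^\beta]$.
Let $r=\oR(a,q,a)$.
For $q$ large enough, $a\le q$, $4\le q^\varepsilon$ and $3r\le q^{\oom_\beta+\varepsilon}$.
Let $S$ have rank at most $r$ and satisfy (\ref{norm}) for $M_{a,q,a}$.
Put $k=\lceil\log_qp\rceil$ and $m=a^k$.
Then $2^kp^\beta\le m=O(p^{\beta+\varepsilon})$.
Pad the data with zero coordinates up to dimension $q^k$.
The bilinear map $S^{\otimes k}$ is evaluated by $r$ calls to $S^{\otimes(k-1)}$ and $O\{(aq)^k\}$ further operations.
Since $aq\le4r/3$, its cost is $O\{(4r/3)^k\}$.

We remove the bias by random conjugation, a device known as twirling in quantum information \cite{BDSW}.
In a dimension that is a power of two, call a {\it Pauli matrix} any Kronecker product of the matrices
$$
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad
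\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad
\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad
\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
$$
These signed permutation matrices form an orthogonal basis of the square matrices, and they form a group up to sign.
Each is diagonal or permutes the coordinates in disjoint pairs without fixed points.
For a uniformly random Pauli matrix $U$, we have $U^TPU=\pm P$.
The signs attached to different $P$ are distinct characters of the group, so they are orthonormal random variables.

The maps $(A,B)\mapsto P_1AP_2BP_3$, indexed by triples $P$ of Pauli matrices, form an orthogonal basis of the bilinear maps, and they have equal norms.
Write $\iota$ for the triple of identities.
By (\ref{norm}), the coefficients $\sigma_P$ of $S^{\otimes k}$ satisfy $\sigma_\iota=1$ and $\sum_P\sigma_P^2\le(4/3)^k$.
Let $\mathcal{A}$ be the average of $2^k$ independent copies of
$$
(A,B)\mapsto U_1^TS^{\otimes k}(U_1AU_2^T,U_2BU_3^T)U_3,
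$$
where the $U_i$ are independent and uniform Pauli matrices.
Its cost is $O\{(3r)^k\}=O(p^{\oom_\beta+\varepsilon})$.
We have $\mathcal{A}(A,B)=\sum_P\zeta_PP_1AP_2BP_3$, where $\zeta_\iota=1$.
The other $\zeta_P$ are centered and uncorrelated, with total variance at most $\eta=(2/3)^k$.

{\it Step 3: the additional variance.}
Given the data, the approximate $T$ has mean equal to the exact $T$.
Its conditional variance is
$$
m^{-4}\sum_{(P,P')\ne(\iota,\iota)}E(\zeta_P^2)E(\zeta_{P'}^2)\,\langle P_2^TVP_2',V'\rangle^2,
$$
where $V=\bY_1^TP_1^TP_1'\bY_2$ and $V'=\bY_1'^TP_3P_3'^T\bY_2'$.
The weights sum to at most $(1+\eta)^2-1\le3\eta$.
Let $\Omega$ and $\Omega'$ be the second moment matrices of the vectorized $V$ and $V'$.
Since $V$ and $V'$ are independent,
$$
E\langle P_2^TVP_2',V'\rangle^2\le\|\Omega\|\,\|\Omega'\|.
$$
If $P_1^TP_1'$ is diagonal, the vectorized $V$ is $\sum_{j\le m}\pm v_j$, so that $\|\Omega\|\le m^2\Delta+m\kappa\psi$.
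Otherwise, it is a sum of $m/2$ independent centered terms $\pm\by_{1j}\otimes\by_{2j'}\pm\by_{1j'}\otimes\by_{2j}$ with $j\ne j'$.
Then $O\le\Omega\le2m\bSig_1\otimes\bSig_2$, so that $\|\Omega\|\le2m\psi$.
The same bounds hold for $\Omega'$.
Thus the mean conditional variance is at most $3\eta(\Delta+\kappa\psi/m)^2$, which proves (\ref{vb}).
The statements for $W_i$ follow by using $(\by_{ij},\by_{ij})$ in place of $(\by_{1j},\by_{2j})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
By (A-ii), $4m\le n$ for large $p$.
Since $m/p^\beta\to\infty$ and $\eta\to0$, Lemma \ref{var} and Chebyshev's inequality give, uniformly under (A-iii),
$$
W_1W_2/\psi^2=1+o_P(1),\qquad T/\psi=\rho+o_P(\max\{\rho,p^{-\beta}\}).
$$
This proves the claims on size and power.
Apart from the matrix products, the test takes $O(mp)$ operations.
The exact products cost $O(p^{\omega_\beta+\varepsilon})$ by recursion on a rank decomposition \cite[Chapter 15]{BCS}.
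The approximate products cost $O(p^{\oom_\beta+\varepsilon})$ by Lemma \ref{var}.
The entries of the exact $\bD_i$ are linear in $\bX_i\bX_i^T$, so the exact version is invariant.
\end{proof}

\begin{proof}[Proofs of Corollaries \ref{est}--\ref{other}]
We first consider Corollary \ref{est}.
Fix $\beta<\nu$.
By Markov's inequality, the test $I(\widehat\Delta>p^{1-\beta}/2)$ has size $o(1)$ at $\bThe=\bO$ and power $1-o(1)$ on $\cG(p^{-\beta})$.
Apply Theorem \ref{lower}, and let $\varepsilon\to0$ and $\beta\to\nu$.
The last claim follows because $\tr(\bSig^2)=2p+2\Delta$ under (A-iv).

Next, we consider Corollary \ref{lin}.
If (a) holds, Theorem \ref{lower} gives $\omega_\beta\le1+\nu$ for all $\beta<\nu$, and Lemma \ref{expo} gives (b).
If (b) holds, then $\omega_\beta\le1+\nu$ for all $\beta<\nu$, and Theorem \ref{upper} gives (a).
The argument for $\oom$ is the same.

Finally, under (A-iv), we have $\|\bSig-\bI_{2p}\|^2=2\|\bThe\|^2$.
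Thus the one-sample part of Corollary \ref{other} follows from Theorem \ref{lower}.
For the two-sample part, draw the second sample from $N(\bm{0},\bI_{2p})$ and regard it as part of the randomization of the test.
\end{proof}

\end{document}
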